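# Mixed, but is it Gaussian? Near-optimal tests for bosonic states of low rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussianity of a pure bosonic state can be tested with a number of copies that depends on neither the number of modes nor the energy. We extend this to mixed states. For inputs of approximate rank $r$, we show that $\tilde\Theta(r/\varepsilon^2)$ copies are necessary and sufficient to tell Gaussian states from states that are $\varepsilon$-far from all of them. The bound holds for any number of modes and without moment assumptions. The test compares the input with its own beam-splitter convolution, and its analysis rests on an almost linear trace-norm stability theorem for the fixed points of that convolution. We also treat mixed states constrained only in energy. For every fixed $\varepsilon\in(0,1)$, we determine the exponential sample complexity up to a factor polynomial in the number of modes. This proves a conjecture of Girardi et al.

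## I. Introduction

Girardi, Witteveen, Mele, Bittel, Oliviero, Gross and Walter [1] proposed testing Gaussianity through the invariance of several copies of a state under rotations that mix the copies. For a pure state on $n$ modes with energy $E$ per mode, they showed that $O(\max\{\varepsilon^{-2},n^4E^4\})$ copies suffice. Yaghubi Rad et al. [2], Iyer et al. [3] and Briët et al. [4] have since removed the dependence on $n$ and $E$. The complexity for pure inputs is therefore $\Theta(\varepsilon^{-2})$.

Much less is known about mixed Gaussian states, which arise as soon as there is thermal noise or a squeezed state suffers loss. Reference [1] states a lower bound $\Omega(E^n/(n^4E^4\varepsilon^2))$ for $\varepsilon=O((nE)^{-4})$ and conjectures that the hardness persists for all $\varepsilon<1$. Reference [2] asks which of the pure-state guarantees survive for mixed inputs. There are beam-splitter witnesses of non-Gaussianity [5, 6], and Cuesta [7] proved a stability theorem in Hilbert–Schmidt norm with constants depending on the modes and moments. These do not give a mode-independent test in trace distance.

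We show that the cost of mixedness is controlled by the number of significant eigenvalues of the input.

### A. Summary of results

**Convolution:** Gaussian states are fixed points of beam-splitter convolution. We prove that a state of approximate rank $r$ which is fixed up to trace distance $\gamma$ lies within $\gamma\,\mathrm{polylog}(r/\gamma)$ of a Gaussian state.

**Rank:** This yields a test using $\tilde O(r/\varepsilon^2)$ copies, which is optimal in both parameters up to logarithms. The rank promise replaces the purity promise in the symmetry tests of [1–4]. It can be dropped on the rejection side at the price of another factor $r$. Gaussian states of bounded entropy can also be told apart from arbitrary far-from-Gaussian states at a cost independent of $n$ and $E$.

**Energy:** For the energy-constrained problem of [1], the logarithm of the sample complexity is, to leading order, the entropy of the $n$-mode thermal state of that energy. We also compute the term of order $\sqrt n$.

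Section II fixes notation, and Sections III and IV state the results. All proofs are in the appendices.

## II. Preliminaries

States are density operators on $\mathcal H_n=L^2(\mathbb R^n)$, and $T(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$. Logarithms are natural. The letters $c,C$ denote positive universal constants that may change between occurrences.

Let $\mathcal G$ be the set of all Gaussian states, **pure or mixed**, and put $d_{\mathcal P}(\rho)=\inf_{\sigma\in\mathcal P}T(\rho,\sigma)$ for any set $\mathcal P$. With $\hat E=\frac12\sum_j(\hat x_j^2+\hat p_j^2)$, let $\mathcal G_{E,\rm mixed}$ be the Gaussian states satisfying $\operatorname{Tr}\hat E\sigma\le nE$.

**Problem 1.** Given $N$ copies of $\rho$, decide with error probability at most $\delta\le 1/3$ between

- $(H_A)$ $d_{\mathcal P}(\rho)\le\varepsilon_A$, in which case we should accept;
- $(H_B)$ $d_{\mathcal P}(\rho)>\varepsilon_B$, in which case we should reject.

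A solution with $\varepsilon_A=0$ and $\varepsilon_B=\varepsilon$ is an *$\varepsilon$-test*.

A Gaussian state that is not pure has infinite rank, so rank has to be understood approximately. If $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues of $\rho$, its *tail* is
$$t_r(\rho)=\sum_{j>r}\lambda_j .$$

A matrix $o\in O(k)$ acts on $\mathcal H_n^{\otimes k}=L^2(\mathbb R^{n\times k})$ by the passive unitary $(U_of)(x)=f(xo)$. Let $o_\theta\in O(3)$ be the rotation by $\theta$ about $(1,1,1)$, and write $U_\theta=U_{o_\theta}$. Throughout, $\theta$ is uniform in $[0,2\pi]$. The three-copy test of [1] measures the projector $P=\mathbb E_\theta U_\theta$.

## III. Testing mixed Gaussian states

### A. Testing by convolution

A mixed Gaussian state does not pass the measurement $P$ with certainty. Its third tensor power does commute with every $U_\theta$, however. It is therefore a fixed point of
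$$\mathcal C(\rho)=\mathbb E_\theta\operatorname{Tr}_{2,3}\big[U_\theta\,\rho^{\otimes3}U_\theta^\dagger\big].$$
One copy of $\mathcal C(\rho)$ is prepared from three copies of $\rho$ by a random interferometer.

Characterizing Gaussians as fixed points of convolution goes back to Pólya and, in the quantum case, to the central limit theorem of Cushen and Hudson [8]. Comparing a state with its convolution has been proposed as a test for pure fermionic states [9]. What we add is the following quantitative statement.

**Theorem 1** (see Appendix B). *Let $\rho$ be any state on any number of modes, let $r\ge1$ be an integer, and let $0<\gamma\le\frac12$. If $T(\rho,\mathcal C(\rho))\le\gamma$ and $t_r(\rho)\le\gamma$, then*
$$d_{\mathcal G}(\rho)\le C\gamma\log(r/\gamma)\log^3(1/\gamma).$$

The power of $\gamma$ is best possible. Indeed, $\mathcal C$ is 3-Lipschitz and fixes $\mathcal G$, so
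$$T(\rho,\mathcal C(\rho))\le4\,d_{\mathcal G}(\rho).\tag{1}$$

The proof has two steps. A truncated entropy argument shows that the canonical purification of $\rho$ nearly passes the pure-state rotation test. Together with the pure-state theorem of [2, 3], this gives a distance of order $\sqrt\gamma$, up to logarithms. We then remove the square root by inverting the linearization of $\rho\mapsto\rho-\mathcal C(\rho)$ in trace norm.

The *convolution test* applies the Hilbert–Schmidt closeness test of [10] to $\rho$ and $\mathcal C(\rho)$.

**Theorem 2** (see Appendices B and C). *There is a universal $c>0$ with the following property. Let $r\ge1$, $0<\varepsilon\le\frac12$ and $\tau=c\,\varepsilon/\log^4(r/\varepsilon)$. On inputs with $t_r(\rho)\le\tau$, the convolution test solves Problem 1 for $\mathcal P=\mathcal G$, $\varepsilon_A=\tau/\sqrt r$ and $\varepsilon_B=\varepsilon$ using*
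$$N=O\!\left(\frac r{\varepsilon^2}\,\log^8\frac r\varepsilon\,\log\frac1\delta\right)$$
*copies. Conversely, for every $n\ge1$ and every $\varepsilon$ below a universal constant, any $\varepsilon$-test for these inputs needs*
$$N=\Omega\!\left(\frac{r}{\varepsilon^2\log^2(r/\varepsilon)}\right).$$

The closeness test is a collective measurement. One can instead estimate $\operatorname{Tr}\rho^2$, $\operatorname{Tr}\rho\,\mathcal C(\rho)$ and $\operatorname{Tr}\mathcal C(\rho)^2$ to precision $\tau^2/r$ by swap tests. This acts on at most six copies at a time and uses $\tilde O(r^2/\varepsilon^4)$ copies in total.

### B. Testing without a promise

The tail can itself be estimated, so it only needs to be restricted for the states we want to accept.

**Theorem 3** (see Appendix B). *Let $r\ge1$ and $0<\varepsilon\le\frac12$. In each of the following regimes there is a test with error at most $\delta$ that accepts every Gaussian state with $t_r\le\tau$ and rejects every state with $d_{\mathcal G}>\varepsilon$:*

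1. *$\tau=c\,\varepsilon/\log^4(r/\varepsilon)$ and $N=O(r^2\tau^{-2}\log\frac1\delta)$;*
2. *$\tau=c\,\varepsilon/\log^3(1/\varepsilon)$ and $N=O(r^3\tau^{-2}\log\frac1\delta)$.*

*In particular, with $\tau$ as in 2, one can accept all Gaussian states of von Neumann entropy at most $S$ using $O(e^{3S/\tau}\tau^{-2}\log\frac1\delta)$ copies.*

## IV. Energy-constrained scenario

Under an energy constraint alone, the approximate rank can be exponential in $n$. Let
$$g(\mu)=(\mu+1)\log(\mu+1)-\mu\log\mu,\qquad v(\mu)=\mu(\mu+1)\log^2(1+1/\mu).$$
These are the entropy and the entropy variance of a thermal mode with mean photon number $\mu$. Let $\Phi$ be the standard normal distribution function.

**Theorem 4** (see Appendix D). *Fix $E>\frac12$ and $\varepsilon\in(0,1)$, and put $\mu=E-\frac12$. Let $N^*$ be the least number of copies used by an $\varepsilon$-test for $\mathcal G_{E,\rm mixed}$, with $\delta=\frac13$, on inputs satisfying $\sqrt{\operatorname{Tr}\hat E^2\rho}\le nE$. As $n\to\infty$,*
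$$\log N^*=n\,g(\mu)+\sqrt{n\,v(\mu)}\;\Phi^{-1}(1-\varepsilon)+O_{E,\varepsilon}(\log n).$$
*The upper bound needs no constraint on the input. The lower bound holds even if the test must reject only the states that are $\varepsilon$-far from all of $\mathcal G$.*

A tolerant test is in particular an $\varepsilon_B$-test. Theorem 4 thus gives exponential hardness for all $0\le\varepsilon_A<\varepsilon_B<1$, as conjectured in [1]. It also raises the base of the exponential from $E$ to its exact value $e^{g(E-1/2)}$, which is at least $2E$ and is asymptotic to $eE$.

## V. Conclusion and future directions

Mode-independent Gaussianity testing extends from pure states to states of approximate rank $r$, and the optimal cost grows almost linearly in $r$. Three questions remain open. The bounds in Theorem 2 differ by logarithmic factors. Without a promise on the input, we place the dependence on $r$ only between linear and quadratic, up to logarithms. Finally, the tolerance $\varepsilon_A$ in Theorem 2 shrinks with $r$, and we do not know the optimal cost of a tolerance proportional to $\varepsilon_B$.

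## Appendix A: Tools

### 1. Results used from the literature

**(F1) Symmetries** [1]. For $o\in O(k)$, the unitary $U_o$ commutes with $W^{\otimes k}$ for every symplectic Gaussian unitary $W$. The unitary $U_\theta$ also commutes with equal displacements of the three copies, and with $\sigma^{\otimes3}$ for every $\sigma\in\mathcal G$.

**(F2) Pure-state robustness** ([2, Thm. II.1 and Sec. II B], [3, Sec. 6]). For every unit vector $\psi$ on any number of modes,
$$1-\sup_{\phi\text{ pure Gaussian}}|\langle\phi|\psi\rangle|^2\le C\big(1-\langle\psi^{\otimes3}|P|\psi^{\otimes3}\rangle\big).$$

**(F3) Closeness testing** [10]. For $0<h\le1$, given $O(h^{-2}\log\frac1\delta)$ copies each of two unknown states, one can distinguish $\|\rho-\omega\|_2\le h/2$ from $\|\rho-\omega\|_2\ge h$ with error at most $\delta$.

**(F4) Truncated spectrum estimation** [11]. With $O(r^2\tau^{-2})$ copies one can estimate the $r$ largest eigenvalues of a state to expected $\ell_1$ error $\tau/10$. Hence $O(r^2\tau^{-2}\log\frac1\delta)$ copies determine $t_r(\rho)$ to within $\tau$, with error probability at most $\delta$.

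The measurements in (F3) and (F4) are built from permutations of the copies, and neither they nor their guarantees depend on the dimension. They therefore extend to $\mathcal H_n$ by finite-rank approximation.

**(F5) Gaussian tomography** [12]. An $n$-mode Gaussian state can be learned to trace distance $h$, with probability $0.9$, from $O(n^2/h^2)$ copies.

**(F6) Continuity** [13]. Gaussian states of mean energy at most $M$, with covariance matrices $V,V'$ and means $m,m'$, have trace distance at most $C(M\|V-V'\|_\infty+\sqrt M\|m-m'\|)$.

**(F7) Concentration** [14]. Let $F$ be a real function of independent Haar unitaries, each of dimension at least $D$. If $F$ is $L$-Lipschitz for the $\ell_2$-sum of the Hilbert–Schmidt metrics, then $\mathbb Ee^{s(F-\mathbb EF)}\le e^{Cs^2L^2/D}$ for all real $s$. Consequently $\Pr(F\ge\mathbb EF+y)\le e^{-cDy^2/L^2}$ for $y\ge0$.

### 2. Two elementary lemmas

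The first is a version of the low-rank norm comparison used in [10].

**Lemma 5.** *For any two states, $T(\rho,\omega)\le t_r(\rho)+\sqrt r\,\|\rho-\omega\|_2$.*

*Proof.* The left side is the sum of the positive eigenvalues of $\rho-\omega$. The $r$ largest sum to at most $\sqrt r\|\rho-\omega\|_2$. Since $\rho-\omega\le\rho$, the $j$th largest is at most $\lambda_j(\rho)$, so the others sum to at most $t_r(\rho)$. ∎

**Lemma 6.** *Let $\Pi$ project onto total photon number at most $K$ in $\mathcal H_n$.*

1. *If $\sigma\in\mathcal G$ has mean energy at least $M$, then $\operatorname{Tr}\Pi\sigma\le9\,((2K+1)n/M)^{1/3}$.*
2. *For $0<\zeta\le\frac12$ there is a set $\mathcal N\subset\mathcal G$ with $\log|\mathcal N|\le Cn^2\log(n(K+1)/\zeta)$ such that every $\sigma'\in\mathcal G$ satisfies $\|\Pi(\sigma'-\sigma'')\Pi\|_1\le\zeta$ for some $\sigma''\in\mathcal N$.*
3. *The supremum in (F2) is positive and is attained.*

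*Proof.* 1. Some quadrature $\hat q$ has second moment at least $s^2=M/n$ in $\sigma$. Its distribution is normal, with variance or squared mean at least $s^2/2$. In either case $\Pr(|\hat q|\le y)\le4y/s$ for all $y>0$. Unit vectors in the range of $\Pi$ have $\langle\hat q^2\rangle\le2K+1$. Hence
$$\|\Pi\sqrt\sigma\|_2\le\|1_{|\hat q|\le y}\sqrt\sigma\|_2+\|\Pi\,1_{|\hat q|>y}\|_\infty\le2\sqrt{y/s}+\sqrt{2K+1}/y .$$
Take $y^3=s(2K+1)$ and square.

2. Put $M=(18/\zeta)^3(2K+1)n$. By part 1, a single element serves all Gaussian states of energy at least $M$. The others are described by $2n^2+3n$ real parameters of size $O(M)$. By (F6), it suffices to pick one state from each occupied cell of a grid of mesh $c\zeta/(nM)$.

3. Positivity holds because coherent states span a dense subspace. By part 1, pure Gaussian states with diverging energy tend weakly to zero, so a maximizing sequence has bounded energy. Its moments converge along a subsequence, and by (F6) the states converge to a pure Gaussian state. ∎

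## Appendix B: Testing by convolution

Define the *rotation defect*
$$R(\rho)=1-\mathbb E_\theta\operatorname{Tr}\big[\sqrt\rho^{\,\otimes3}\,U_\theta\sqrt\rho^{\,\otimes3}\,U_\theta^\dagger\big].$$
Let $\Psi\in L^2(\mathbb R^{2n})=\mathcal H_A\otimes\mathcal H_B$ be the integral kernel of $\sqrt\rho$. This is the canonical purification of $\rho$. On $2n$ modes, a rotation of the copies acts as $U_o^A\otimes U_o^B$, and $U_o$ commutes with complex conjugation. Therefore
$$R(\rho)=1-\langle\Psi^{\otimes3}|P|\Psi^{\otimes3}\rangle.\tag{2}$$

### 1. From one marginal to three copies

**Lemma 7.** *Under the hypotheses of Theorem 1, $R(\rho)\le4\gamma+6\gamma\log(r^3/\gamma^2)$.*

*Proof.* Choose an orthonormal eigenbasis $|i\rangle$ of $\rho$ with eigenvalues $\lambda_i$, listing the $r$ largest first. Put $s=\gamma^2/r^3$, $L=\log(1/s)$ and $\bar\lambda_i=\max(\lambda_i,s)$. The observable $H=-\sum_i\log\bar\lambda_i\,|i\rangle\langle i|$ satisfies $0\le H\le L$.

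For a triple $a=(i,j,k)$ let $p_a=\lambda_i\lambda_j\lambda_k$ and $q_a=\bar\lambda_i\bar\lambda_j\bar\lambda_k$. Either $q_a=p_a$ or $q_a\le s$, so
$$p_a\le q_a\le p_a+s,\qquad s^3\le q_a\le1 .$$
Let $M_{ab}=\mathbb E_\theta|\langle a|U_\theta|b\rangle|^2$. Then $\sum_aM_{ab}=1$, and
$$R(\rho)=\sum_{a,b}M_{ab}\big(p_b-\sqrt{p_ap_b}\big).\tag{3}$$

The state $\omega=\mathbb E_\theta U_\theta\rho^{\otimes3}U_\theta^\dagger$ is invariant under the cyclic shift $U_{2\pi/3}$, so all three of its marginals equal $\mathcal C(\rho)$. Evaluating $H_1+H_2+H_3$ on $\omega-\rho^{\otimes3}$ gives
$$\sum_{a,b}M_{ab}\,p_b\log\frac{q_b}{q_a}=3\operatorname{Tr}H(\mathcal C(\rho)-\rho)\le3L\gamma .$$
The sum converges absolutely because $|\log(q_b/q_a)|\le3L$. Let $I=\{1,\dots,r\}^3$. Since $\sum_{b\notin I}p_b\le3\gamma$, it follows that
$$\sum_{b\in I}\sum_aM_{ab}\,p_b\log\frac{q_b}{q_a}\le12L\gamma.\tag{4}$$

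The inequalities $\sqrt{p_a}\ge\sqrt{q_a}-\sqrt s$, $1-x\le-\log x$ and $p_b\le q_b$ give, for $p_b>0$,
$$p_b-\sqrt{p_ap_b}\le p_b\big(1-\sqrt{q_a/p_b}\big)+\sqrt{sp_b}\le\tfrac12p_b\log\frac{q_b}{q_a}+\sqrt{sp_b}.$$
Use this in (3) for $b\in I$, and bound the bracket in (3) by $p_b$ for $b\notin I$. By (4) and Cauchy–Schwarz,
$$R(\rho)\le6L\gamma+\sqrt{sr^3}+3\gamma=6L\gamma+4\gamma.\qquad∎$$

### 2. Linear stability in trace norm

**Proposition 8.** *If $0<\gamma\le\frac12$, $T(\rho,\mathcal C(\rho))\le\gamma$ and $R(\rho)\le\gamma$, then $d_{\mathcal G}(\rho)\le C\gamma\log^3(1/\gamma)$.*

*Proof.* **Step one: the closest Gaussian purification.** By Lemma 6, some pure Gaussian state $\phi$ on $AB$ maximizes the overlap with $\Psi$. Choose its phase so that
$$|\Psi\rangle=\sqrt{1-\eta^2}\,|\phi\rangle+|\alpha\rangle,\qquad\langle\phi|\alpha\rangle=0,\quad\|\alpha\|=\eta<1 .$$
By (2) and (F2), $\eta^2\le C\gamma$.

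From here on we use only that $\Psi$ purifies $\rho$ and that $\phi$ is closest to it. Displacing both vectors displaces $\rho$, which by (F1) changes neither $T(\rho,\mathcal C(\rho))$ nor $d_{\mathcal G}(\rho)$. We may therefore assume $|\phi\rangle=W|0\rangle$ for a symplectic Gaussian unitary $W$. Let $\hat N$ be the total photon number on $AB$ conjugated by $W$, so that $\hat N|\phi\rangle=0$. Let $\sigma=\operatorname{Tr}_B|\phi\rangle\langle\phi|$, which is Gaussian.

As in the local analysis of [1], $\alpha$ is supported on $\hat N\ge3$. To see this, let $Z$ be a homogeneous polynomial of degree one or two in the creation operators. The curve $We^{t(Z-Z^\dagger)}|0\rangle$ consists of Gaussian states and has derivative $WZ|0\rangle$ at $t=0$. Maximality gives $\operatorname{Re}\langle\alpha|WZ|0\rangle=0$. Replacing $Z$ by $iZ$ handles the imaginary part.

**Step two: linearization.** Define the real-linear map
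$$\mathcal L(u)=\operatorname{Tr}_B\big(|u\rangle\langle\phi|+|\phi\rangle\langle u|\big),\qquad\|\mathcal L(u)\|_1\le2\|u\| .$$
For $o\in O(k)$, and with $\mathcal L(u)$ placed in the $i$th factor, we claim that
$$\operatorname{Tr}_{2,\dots,k}\big[U_o(\sigma\otimes\cdots\otimes\mathcal L(u)\otimes\cdots\otimes\sigma)U_o^\dagger\big]=\mathcal L\big(o_{1i}^{\hat N}u\big).\tag{5}$$

Because $U_o$ factorizes between $A$ and $B$, it is enough to prove the corresponding identity on $AB$, with $|\phi\rangle\langle\phi|$ in place of $\sigma$ and $|u\rangle\langle\phi|$ in place of $\mathcal L(u)$. By (F1) we may conjugate by $W^{\otimes k}$ and take $\phi$ to be the vacuum. The bra is then the $k$-copy vacuum, which $U_o$ fixes. The partial trace thus projects copies $2,\dots,k$ of the ket onto the vacuum. Now $U_o$ replaces each creation operator $a^\dagger_{(i)}$ of copy $i$ by $\sum_jo_{ji}a^\dagger_{(j)}$. Only the term $j=1$ survives the projection, so each photon contributes a factor $o_{1i}$. This proves (5).

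Every entry of $o_\theta$ has the distribution of $\xi=(1+2\cos\theta)/3$. Put $m_k=3\,\mathbb E\xi^k$, so that $m_3=7/9$. Since $\xi\in[-\frac13,1]$ and $\Pr(\xi<0)=\frac13$,
$$|m_k|\le3\,\mathbb E|\xi|^3\le\frac79+\frac2{27}=\frac{23}{27}\qquad(k\ge3).\tag{6}$$

Set $u=\sqrt{1-\eta^2}\,\alpha$ and $X=\rho-\sigma$. Then
$$\|X\|_1\le2\eta,\qquad\|X-\mathcal L(u)\|_1\le2\eta^2.\tag{7}$$
Expand $(\sigma+X)^{\otimes3}$ in the definition of $\mathcal C$. The constant term gives $\sigma$. By (5) and (7), the three linear terms give $\mathcal L(m_{\hat N}u)$ up to an error $6\eta^2$. The remaining terms have trace norm at most $12\eta^2+8\eta^3$. With $w=(1-m_{\hat N})u$, we obtain
$$\|\rho-\mathcal C(\rho)-\mathcal L(w)\|_1\le28\eta^2.\tag{8}$$
In particular, $\|\mathcal L(w)\|_1\le2\gamma+28\eta^2\le C\gamma$.

**Step three: decay under attenuation.** For $x\in[-1,1]$ let $f(x)=\mathcal L(x^{\hat N}w)$. Apply (5) with $k=2$, $i=1$ and $o_{11}=x$. It shows that $f(x)$ is the image of $\mathcal L(w)$ under a quantum channel. Hence
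$$\|f(x)\|_1\le C\gamma\qquad(|x|\le1).\tag{9}$$
With $K=3+\lceil\log_2(1/\gamma)\rceil$, we improve this to
$$\|f(x)\|_1\le C\gamma K^3|x|^3\qquad(|x|\le1).\tag{10}$$

Let $w_k$ be the component of $w$ with $\hat N=k$. For $|x|\le\frac12$ we have $f(x)=\sum_{k\ge3}x^k\mathcal L(w_k)$, and $\|\mathcal L(w_k)\|_1\le2\|w\|\le4$. The truncation $p$ of this series at degree $K$ therefore satisfies
$$\|f(x)-p(x)\|_1\le4\gamma|x|^3\qquad(|x|\le\tfrac12).$$
By (9), $\|p(x)\|_1\le C\gamma$ on $[-\frac12,\frac12]$.

Bernstein's inequality says that a real polynomial of degree at most $K$, bounded by $1$ on $[-b,b]$, has derivative at most $K/\sqrt{b^2-x^2}$ in absolute value at $x\in(-b,b)$. Apply it three times, on nested intervals, to $\operatorname{Tr}[Y p(x)]$ for Hermitian $Y$ with $\|Y\|_\infty\le1$. This gives $\|p'''(x)\|_1\le C\gamma K^3$ for $|x|\le\frac14$. Since $p(0)=p'(0)=p''(0)=0$, Taylor's theorem proves (10) for $|x|\le\frac14$. For larger $|x|$ it follows from (9).

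**Step four: inversion.** The vector $u$ is supported on $\hat N\ge3$, so (6) gives $u=\sum_{j\ge0}m_{\hat N}^{\,j}w$, with convergence in norm. If $\xi_1,\xi_2,\dots$ are independent copies of $\xi$, then $m_k^{\,j}=3^j\,\mathbb E(\xi_1\cdots\xi_j)^k$. Thus
$$\mathcal L(u)=\sum_{j\ge0}3^j\,\mathbb Ef(\xi_1\cdots\xi_j).$$
By (10) and (6),
$$\|\mathcal L(u)\|_1\le C\gamma K^3\sum_{j\ge0}(23/27)^j .$$
Finally, (7) gives $T(\rho,\sigma)\le\frac12\|\mathcal L(u)\|_1+\eta^2\le C\gamma\log^3(1/\gamma)$. ∎

*Proof of Theorem 1.* Let $\gamma'\ge\gamma$ be the bound in Lemma 7, so that $\gamma'\le C\gamma\log(r/\gamma)$. If $\gamma'>\frac12$, the claim follows from $d_{\mathcal G}\le1$. Otherwise apply Proposition 8 with $\gamma'$ and use $\log(1/\gamma')\le\log(1/\gamma)$. ∎

### 3. Analysis of the tests

*Proof of Theorem 2, upper bound.* Apply (F3) to $\rho$ and $\mathcal C(\rho)$ with $h=16\tau/\sqrt r$, and accept if they are declared close. This uses $O(r\tau^{-2}\log\frac1\delta)$ copies.

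If $d_{\mathcal G}(\rho)\le\tau/\sqrt r$, then (1) gives $\|\rho-\mathcal C(\rho)\|_2\le h/2$, so the test accepts with probability at least $1-\delta$.

For soundness we assume only $t_r(\rho)\le3\tau$. If $\|\rho-\mathcal C(\rho)\|_2<h$, Lemma 5 gives $T(\rho,\mathcal C(\rho))\le19\tau$. Theorem 1 then yields
$$d_{\mathcal G}(\rho)\le C\tau\log^4(r/\tau)\le C\,c\log^4(1/c)\,\varepsilon\le\varepsilon,$$
provided the constant $c$ defining $\tau$ is small enough. So $d_{\mathcal G}(\rho)>\varepsilon$ forces $\|\rho-\mathcal C(\rho)\|_2\ge h$, and the test rejects with probability at least $1-\delta$. ∎

*Proof of Theorem 3.* Run each subroutine with error $\delta/2$. First estimate $t_r(\rho)$ by (F4), and reject if the estimate exceeds $2\tau$. States with $t_r\le\tau$ pass this stage, and states with $t_r>3\tau$ fail it. In regime 1, finish with the convolution test, whose soundness was just proved for $t_r\le3\tau$.

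In regime 2, apply (F3) to $\rho^{\otimes3}$ and $\omega=\mathbb E_\theta U_\theta\rho^{\otimes3}U_\theta^\dagger$ with $h=\tau r^{-3/2}$. The two states are equal when $\rho$ is Gaussian. Suppose that $t_r(\rho)\le3\tau$ and $\|\rho^{\otimes3}-\omega\|_2<h$. Since $t_{r^3}(\rho^{\otimes3})\le9\tau$, Lemma 5 gives $T(\rho^{\otimes3},\omega)\le10\tau$. Taking marginals gives $T(\rho,\mathcal C(\rho))\le10\tau$.

Because $\omega$ is rotation invariant, we also have $T(\rho^{\otimes3},U_\theta\rho^{\otimes3}U_\theta^\dagger)\le20\tau$ for every $\theta$. The Powers–Størmer inequality $1-\operatorname{Tr}\sqrt{\rho_1}\sqrt{\rho_2}\le T(\rho_1,\rho_2)$ [15] gives $R(\rho)\le20\tau$. Proposition 8 now implies $d_{\mathcal G}(\rho)\le\varepsilon$ when $c$ is small.

For the last assertion, note that $\lambda_j\le1/j$. Entropy at most $S$ therefore implies $t_r\le S/\log(r+1)$. Take $r=\lceil e^{S/\tau}\rceil$. ∎

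## Appendix C: Lower bound in terms of the rank

Both of our lower bounds perturb flat pieces of a thermal state at random. The perturbation is that of [16], and the second-moment calculation follows [17]. The additional task is to show that the perturbed state is far from every Gaussian state, for which we use Lemma 6.

**Lemma 9.** *Let $\Pi_1,\dots,\Pi_J$ be mutually orthogonal projectors of finite ranks $D_j\ge D$. Let $\sigma$ be a state with $\sigma\ge\sum_jw_j\Pi_j/D_j$, where $w_j\ge0$. Let $X_j\ge-\Pi_j$ be traceless Hermitian operators on the ranges of the $\Pi_j$, with $\|X_j\|_\infty\le b$. For independent Haar unitaries $V_j$ on these ranges, set*
$$\rho_V=\sigma+\sum_j\frac{w_j}{D_j}V_jX_jV_j^\dagger .$$
*Suppose that a test accepts $\sigma$ with probability at least $2/3$, and rejects $\rho_V$ with probability at least $2/3$ for a set of $V$ of measure at least $9/10$. Then it uses $N\ge cD/(Jb^2)$ copies.*

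*Proof.* Let $\omega_j=(\Pi_j+V_jX_jV_j^\dagger)/D_j$ and $F(V_j)=\operatorname{Tr}[X_jV_jX_jV_j^\dagger]/D_j$. The function $F$ has mean zero, is at least $-1$, and is $2b^2/\sqrt{D_j}$-Lipschitz. Cauchy–Schwarz and (F7) give
$$\big\|\mathbb E\omega_j^{\otimes N}-(\Pi_j/D_j)^{\otimes N}\big\|_1^2\le D_j^N\operatorname{Tr}\big(\mathbb E\omega_j^{\otimes N}\big)^2-1=\mathbb E(1+F)^N-1\le e^{CN^2b^4/D^2}-1 .$$
If $N<cD/(Jb^2)$ with $c$ small, the corresponding trace distance is at most $1/(10J)$.

Consider the channel that outputs its $j$th input with probability $w_j$, and otherwise outputs the normalization of $\sigma-\sum_jw_j\Pi_j/D_j$. It maps $\bigotimes_j\omega_j$ to $\rho_V$ and $\bigotimes_j\Pi_j/D_j$ to $\sigma$. Independence, subadditivity and data processing give $T(\mathbb E\rho_V^{\otimes N},\sigma^{\otimes N})\le1/10$. But the acceptance probabilities of the test on these two states differ by at least $\frac13-\frac1{10}$, a contradiction. ∎

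*Proof of Theorem 2, lower bound.* Adding vacuum modes preserves $t_r$ and cannot decrease $d_{\mathcal G}$, so take $n=1$. We may assume $\tau\le\varepsilon\le1/(8e)$. Put $\ell=\log(1/\tau)=O(\log(r/\varepsilon))$, and let $D$ be the largest even integer not exceeding $r/\ell$. Let $A$ be a large universal constant.

**Case $D\ge A\ell$.** Take the thermal state $\sigma=D^{-1}\sum_k(1-1/D)^k|k\rangle\langle k|$. If $\Pi$ projects onto the first $D$ Fock states, then $\sigma\ge\Pi/(eD)$. Let $Z$ be a Haar-random traceless reflection on the range of $\Pi$, and set
$$\rho_Z=\sigma+8\varepsilon Z/D .$$
This is the ensemble of Lemma 9 with $J=1$, $w_1=1/e$ and $b=8e\varepsilon$. Both states have weight $(1-1/D)^r\le\tau$ outside the first $r$ Fock states, so both satisfy the promise.

Take the net $\mathcal N$ of Lemma 6 with $K=D-1$ and $\zeta=\varepsilon$. If $d_{\mathcal G}(\rho_Z)\le\varepsilon$, some Gaussian state is within $3\varepsilon$ of $\rho_Z$ in trace norm. Then for some $\sigma''\in\mathcal N$, the operator $Y=\Pi(\sigma''-\sigma)\Pi$ satisfies $\|Y-8\varepsilon Z/D\|_1\le4\varepsilon$. This implies
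$$\|Y\|_1\le12\varepsilon,\qquad\operatorname{Tr}ZY\ge4\varepsilon .$$

For a fixed $Y$ with $\|Y\|_1\le12\varepsilon$, the quantity $\operatorname{Tr}ZY$ has mean zero and is $24\varepsilon$-Lipschitz in the Haar unitary. By (F7) and a union bound,
$$\Pr\big(d_{\mathcal G}(\rho_Z)\le\varepsilon\big)\le(D/\varepsilon)^Ce^{-cD}\le\tfrac1{10},$$
where we used $D\ge A\log(1/\varepsilon)$. Lemma 9 gives $N=\Omega(D/\varepsilon^2)=\Omega(r/(\varepsilon^2\ell))$.

**Case $D<A\ell$.** Here $r=O(\ell^2)$, so it suffices to show $N=\Omega(\varepsilon^{-2})$. Let $|\psi\rangle=\sqrt{1-\eta^2}|0\rangle+\eta|3\rangle$ with $\eta=21\varepsilon$. The computation leading to (8), with no ancilla and $\phi$ the vacuum, gives $T(\psi,\mathcal C(\psi))=\frac29\eta+O(\eta^2)$. By (1), $d_{\mathcal G}(\psi)\ge\eta/20>\varepsilon$ when $\varepsilon$ is small. Both $\psi$ and the vacuum satisfy the promise. Their $N$-fold tensor powers have trace distance at most $\eta\sqrt N$, so distinguishing them requires $N=\Omega(\varepsilon^{-2})$. ∎

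## Appendix D: Energy-constrained setting

In this appendix, constants may depend on $E$ and $\varepsilon$, and $n$ is sufficiently large. Put
$$z=\Phi^{-1}(1-\varepsilon),\qquad L_n=ng(\mu)+z\sqrt{nv(\mu)} .$$

### 1. Upper bound

The next lemma is a second-order source-coding estimate in the manner of Strassen [18], made uniform over the class.

**Lemma 10.** *There is a constant $A$ such that, for $r=\lceil e^{L_n+A}\rceil$, every $\sigma\in\mathcal G_{E,\rm mixed}$ has $t_r(\sigma)\le\varepsilon-n^{-1/2}$.*

*Proof.* By Williamson's theorem, $\sigma$ has the spectrum of a product of thermal modes with mean photon numbers $\mu_j\ge0$. The trace of a covariance matrix is at least twice the sum of its symplectic eigenvalues, so $\sum_j\mu_j\le n\mu$.

Sample an eigenvector of $\sigma$ with probability equal to its eigenvalue, and let $Y$ be minus the logarithm of that eigenvalue. At most $r$ eigenvalues are as large as $e^{-L_n-A}$, so
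$$t_r(\sigma)\le\Pr(Y>L_n+A).$$

We can write $Y=\sum_jY_j$ with $Y_j=\log(1+\mu_j)+k_j\log(1+1/\mu_j)$, where the $k_j$ are independent geometric variables of mean $\mu_j$. If $\mu_j=0$, then $Y_j=0$. Each $Y_j$ has mean $g(\mu_j)$ and variance $v(\mu_j)$. Moreover $\Pr(k_j\log(1+1/\mu_j)\ge y)\le e^{-y}$ for $y\ge0$. Hence $v\le2$, and the third absolute central moments are uniformly bounded.

Let $B(x)=g(\mu)+g'(\mu)(x-\mu)-g(x)$. The entropy deficit
$$\Delta=ng(\mu)-\mathbb EY=\sum_jB(\mu_j)+g'(\mu)\Big(n\mu-\sum_j\mu_j\Big)$$
is a sum of nonnegative terms. Since $g''<0$, we have $B(x)\ge c\min\{(x-\mu)^2,|x-\mu|\}$. Since $v$ is bounded and is smooth near $\mu$, it follows that $|v(x)-v(\mu)-v'(\mu)(x-\mu)|\le CB(x)$. Summing over $j$, the variance $s^2$ of $Y$ satisfies
$$|s^2-nv(\mu)|\le C\Delta.\tag{11}$$

If $\Delta\ge A_1\sqrt n$ for a large constant $A_1$, Chebyshev's inequality gives $\Pr(Y>L_n)\le\varepsilon/2$, which suffices.

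Otherwise (11) gives $s=\Theta(\sqrt n)$ and $|s-\sqrt{nv(\mu)}|\le C\Delta/\sqrt n$. Consequently
$$L_n+A-\mathbb EY=\Delta+z\sqrt{nv(\mu)}+A\ge zs+A .$$
By the Berry–Esseen theorem,
$$\Pr(Y>L_n+A)\le1-\Phi(z+A/s)+C/\sqrt n\le\varepsilon-(cA-C)/\sqrt n .$$
Choose $A$ so that $cA-C\ge1$. ∎

*Proof of Theorem 4, upper bound.* Take $r$ from Lemma 10 and put $h=(nr)^{-1/2}$. Run (F5) with accuracy $h/8$, rejecting if it exceeds its copy budget or returns no estimate. Choose $\hat\sigma\in\mathcal G_{E,\rm mixed}$ within $h/8$ of the estimate, rejecting if there is none. Prepare copies of $\hat\sigma$ and compare them with fresh copies of $\rho$ by (F3), with error $0.1$.

If $\rho\in\mathcal G_{E,\rm mixed}$, then $\|\rho-\hat\sigma\|_2\le2T(\rho,\hat\sigma)\le h/2$ with probability at least $0.9$. If $\rho$ is $\varepsilon$-far from this set, Lemmas 5 and 10 give, for every possible $\hat\sigma$,
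$$\varepsilon<T(\hat\sigma,\rho)\le\varepsilon-n^{-1/2}+\sqrt r\,\|\rho-\hat\sigma\|_2 .$$
Hence $\|\rho-\hat\sigma\|_2>h$. The test errs with probability at most $0.2$ and uses $O(n^2/h^2)=O(n^3e^{L_n})$ copies. ∎

### 2. Lower bound

*Proof of Theorem 4, lower bound.* **Step one: the reference state.** Let $\sigma$ be the product of $n$ thermal modes with mean photon number $\mu_n$, where $\mu_n+\frac12=E/\sqrt{1+1/n}$. Then $\mu_n=\mu+O(1/n)$ and
$$\operatorname{Tr}\hat E^2\sigma=n^2(\mu_n+\tfrac12)^2+n\mu_n(\mu_n+1)\le n^2E^2 .$$
In particular $\sigma\in\mathcal G_{E,\rm mixed}$.

Write $\sigma=\sum_kw_k\Pi_k/D_k$, where $\Pi_k$ projects onto total photon number $k$ and $D_k=\binom{n+k-1}k$ increases with $k$. The weights $w_k$ are the distribution of a sum of $n$ independent geometric variables of mean $\mu_n$. Put
$$k_0=\big\lfloor n\mu+z\sqrt{n\mu(\mu+1)}-A\big\rfloor,\qquad K=\lceil2n\mu\rceil .$$
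For a large constant $A$, the Berry–Esseen theorem at $k_0$ and Chebyshev's inequality at $K$ give
$$\sum_{k=k_0}^Kw_k\ge\varepsilon+n^{-1/2}.\tag{12}$$
Stirling's formula and $g'(\mu)=\log(1+1/\mu)$ give
$$\log D_{k_0}=ng(k_0/n)+O(\log n)=L_n+O(\log n).\tag{13}$$

**Step two: the perturbation.** For $k_0\le k\le K$, independently choose Haar-random projectors $Q_k\le\Pi_k$ of rank $s_k=\lceil D_k/n\rceil$. Let $\rho_Q$ be obtained from $\sigma$ by replacing $\Pi_k/D_k$ with $Q_k/s_k$ for these $k$. This is the ensemble of Lemma 9 with $J=O(n)$, $b=n$ and $D=D_{k_0}$. The energy distribution is unchanged, so $\rho_Q$ is an admissible input.

**Step three: distance from all Gaussian states.** Let $Q=\sum_kQ_k$. By (12), $\operatorname{Tr}Q\rho_Q\ge\varepsilon+n^{-1/2}$.

Take the net $\mathcal N$ of Lemma 6 with this $K$ and $\zeta=1/n$, so that $\log|\mathcal N|=O(n^2\log n)$. For fixed $\sigma''\in\mathcal N$, the quantity $\operatorname{Tr}Q\sigma''$ has mean at most $2/n$ and is 2-Lipschitz in the Haar unitaries. By (F7), it exceeds $3/n$ with probability at most $e^{-cD_{k_0}/n^2}$.

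Since $D_{k_0}$ is exponential in $n$, a union bound shows that, with probability at least $9/10$, every $\sigma'\in\mathcal G$ has $\operatorname{Tr}Q\sigma'\le4/n$. On this event,
$$d_{\mathcal G}(\rho_Q)\ge\varepsilon+n^{-1/2}-4/n>\varepsilon .$$
Lemma 9 now gives $N^*\ge cD_{k_0}/n^3$. By (13), $\log N^*\ge L_n-O(\log n)$. ∎
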